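\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the maximum principle for time-symmetric forward-backward doubly stochastic control systems with initial-terminal state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the maximum principle of Ji, Wei and Zhang for time-symmetric forward-backward doubly stochastic differential equations with convex control domains and finitely many expectation constraints on the initial and terminal states. The proof consists of an exact increment formula and a separation argument in finite dimensions. It uses neither a variation equation nor Ekeland's principle. The data are $C^1$, with the usual bounds on their derivatives. The system is assumed to satisfy the Peng--Shi monotonicity condition or, more generally, to have a Lipschitz control-to-state map and a solvable adjoint equation. The principle is obtained in Fritz John form. Examples show that the printed statement needs three corrections, to its monotonicity condition and to the sign and normalization of its multipliers.
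\end{abstract}

\textbf{Keywords} Forward-backward doubly stochastic differential equations, State constraints, Increment formula, Stochastic maximum principle.

\textbf{AMS} 93E20, 60H10

\section{Introduction}

Coupled forward-backward stochastic differential equations go back to Antonelli \cite{An}, and Hu and Peng \cite{HP} solved them on arbitrary time intervals under a monotonicity condition. Pardoux and Peng \cite{PP} added a backward It\^o integral to the backward equation, which led to backward doubly stochastic differential equations (BDSDEs for short). Peng and Shi \cite{PS} coupled two BDSDEs running in opposite directions and obtained the time-symmetric forward-backward doubly stochastic differential equations (FBDSDEs for short).

Ji, Wei and Zhang \cite{JWZ} considered the controlled FBDSDE
\begin{equation}\label{state}
\left\{
\begin{aligned}
-dx_t&=F(t,\zeta_t,u_t)dt+G(t,\zeta_t,u_t)dW_t-z_tdB_t, & x_0&=\xi,\\
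-dy_t&=f(t,\zeta_t,u_t)dt+g(t,\zeta_t,u_t)dB_t-q_tdW_t, & y_T&=\eta,
\end{aligned}
\right.
\end{equation}
where $\zeta=(x,z,y,q)$. The controls $\xi,\eta,u$ take values in convex sets, and the states must satisfy $E\psi(x_T)=a$ and $Eh(y_0)=b$. Their main result is a maximum principle, Theorems 2.3 and 2.4 of \cite{JWZ} (we refer throughout to the arXiv text). Their argument proves that difference quotients of the state converge to the solution of a variation equation. It then applies Ekeland's principle to a penalized cost, distinguishes four cases, and passes to the limit along approximate minimizers. The case with a running cost is stated without proof.

Without state constraints, Zhang and Shi \cite{ZS} derived the maximum principle for monotone FBDSDEs, also through the variation equation. For forward equations, Jourani and Silva \cite{JS} and Bo, Wang and Yu \cite{BWY} treat the dynamics as an infinite-dimensional constraint. Their multiplier theorems rest on Ekeland's principle and require closed control sets.

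In this paper we differentiate only the cost and the constraints, which form a map into a finite-dimensional space. One application of It\^o's formula writes the increment of this map as a linear term plus two ordinary Taylor remainders. If the linear term admitted no multiplier, Brouwer's theorem would produce a cheaper feasible control. This is the whole argument. It treats the running cost directly, and the control domains need not be closed. We also show that, under monotonicity, one contraction solves both the state and the adjoint equation. Thus the only results of stochastic analysis that the proof quotes are It\^o's formula and the solvability of a BDSDE with given coefficients.

The tools are classical. The increment formula goes back to Rozonoer \cite{Ro} and is familiar from proofs of sufficient conditions, such as that of \cite[Theorem 3.3]{JWZ}. Multiplier rules based on Brouwer's theorem are found in Neustadt \cite{Ne} and Halkin \cite{Ha}, and Kushner \cite{Ku} applied Neustadt's theory to constrained forward stochastic equations. The contraction is Zarantonello's \cite{Za}, used as in the theory of monotone Hammerstein equations \cite{DM}; see \cite{Ke} for a recent Hilbert space treatment of another class of forward-backward systems. Our contribution is to combine these tools into a direct proof for \eqref{state}.

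The theorem of \cite{JWZ} is not true exactly as printed. We make three corrections, and give a counterexample for each in Section 3.2.
\begin{enumerate}
\item Condition (H1) of \cite{JWZ} pairs $(F,G,f,g)$ with $(x,z,y,q)$. This is not the condition of \cite{PS}, whose existence theorem is invoked there, and it does not make the state well defined. We use the condition of \cite{PS}. We also cover every system, of any dimensions, having the properties that \cite{JWZ} draws from its hypotheses: unique solvability, $L^2$-stability and solvability of the adjoint equation.
\item The multipliers of the cost are printed as nonpositive. For a minimization problem they must be nonnegative.
\item The running cost and the costs of $\xi$ and $\eta$ are printed with weight $1$. They must carry the multiplier of the cost, which may vanish.
\end{enumerate}

Section 2.1 collects the preliminaries and Section 2.2 sets up the problem. The maximum principle, Theorem \ref{main}, is proved in Section 2.3. Section 3 contains an application and the counterexamples.

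\section{The main problem}

\subsection{Preliminaries}

Fix $T>0$ and independent Brownian motions $W$ and $B$, of dimensions $d_1$ and $d_2$, on a complete probability space. Let $\mathcal F_t$ be generated by $(W_s)_{s\le t}$, $(B_s-B_t)_{t\le s\le T}$ and the null sets. Integrals in $dW$ are forward It\^o integrals and integrals in $dB$ are backward ones.

We denote by $M^2$ the Hilbert space of jointly measurable processes $\varphi$ such that $\varphi_t$ is $\mathcal F_t$-measurable for a.e.\ $t$ and $E\int_0^T|\varphi_t|^2dt<\infty$. The space $S^2$ consists of the continuous processes with $\varphi_t$ $\mathcal F_t$-measurable for all $t$ and $E\sup_t|\varphi_t|^2<\infty$. Matrices carry the Euclidean inner product, $\|\cdot\|$ is the $L^2$ norm of a random variable or process, and $C$ is a constant that may change from line to line.

We quote two facts from \cite[Theorem 1.1 and Lemma 1.3]{PP}.

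\smallskip
\textbf{(P1)} For $\eta\in L^2(\mathcal F_T)$ and given processes $f,g\in M^2$, the equation $-dy=fdt+gdB-qdW$, $y_T=\eta$, has a unique solution $(y,q)\in S^2\times M^2$. Reversing time, for $\xi\in L^2(\mathcal F_0)$ and $F,G\in M^2$, the equation $-dx=Fdt+GdW-zdB$, $x_0=\xi$, has a unique solution $(x,z)\in S^2\times M^2$.

\smallskip
\textbf{(P2)} If $X^i\in S^2$ and $dX^i=\alpha^idt+\beta^idB+\sigma^idW$ with $\alpha^i,\beta^i,\sigma^i\in M^2$, $i=1,2$, then
\[
E\ip{X^1}{X^2}\Big|_s^t=E\int_s^t\big(\ip{X^1}{\alpha^2}+\ip{\alpha^1}{X^2}-\ip{\beta^1}{\beta^2}+\ip{\sigma^1}{\sigma^2}\big)dr.
\]

Applying (P2) to $|x|^2$ and $|y|^2$ and using Gronwall's inequality, we see that the solutions in (P1) satisfy
\begin{equation}\label{lin}
\|(x,z,y,q)\|+\|x_T\|+\|y_0\|\le C\big(\|\xi\|+\|\eta\|+\|(F,G,f,g)\|\big).
\end{equation}

The next lemma will solve both the state equation and the adjoint equation.

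\begin{lemma}\label{contr}
Let $S$ be a bounded linear operator on a real Hilbert space with $\ip{Sw}{w}=0$ for all $w$. Let $N$ be an $L$-Lipschitz map of the space into itself with $\ip{N(w)-N(w')}{w-w'}\ge\mu\|w-w'\|^2$, where $0<\mu\le L$. Then, for each $r$, the equation $w=SN(w)+r$ has a unique solution. It is Lipschitz in $r$, with a constant depending only on $\mu$ and $L$.
\end{lemma}

\begin{proof}
Put $c=L^2/\mu$. By the Lax--Milgram lemma, $Q=(I-cS)^{-1}$ exists. Since $\|(I-cS)w\|^2=\|w\|^2+\|cSw\|^2$, both $Q$ and $cQS=cSQ$ have norm at most $1$. The equation is equivalent to
\[
w=Qr-cQS\big(w-c^{-1}N(w)\big).
\]
Expanding the square shows that $I-c^{-1}N$ has Lipschitz constant at most $(1-\mu^2/L^2)^{1/2}<1$. Banach's fixed point theorem gives all the assertions.
\end{proof}

\subsection{Problem formulation}

In \eqref{state}, $x,F$ take values in $\R^{k_1}$ and $y,f$ in $\R^{k_2}$, while $z,G,q,g$ are matrices of the corresponding sizes. A solution is required to have $x,y\in S^2$ and $z,q\in M^2$. Let $K_1\subset\R^{k_1}$, $K_2\subset\R^{k_2}$ and $K\subset\R^{k_3}$ be nonempty convex sets. The admissible controls form the convex subset
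\[
U=\{v=(\xi,\eta,u):\ \xi\in K_1,\ \eta\in K_2\text{ a.s.},\ u_t\in K\text{ a.e., a.s.}\}
\]
of the Hilbert space $V=L^2(\mathcal F_0)\times L^2(\mathcal F_T)\times M^2$. The problem is to minimize
\[
J(v)=E\Big[\int_0^Tl(t,\zeta_t,u_t)dt+\chi(\xi)+\lambda(\eta)+\phi(x_T)+\gamma(y_0)\Big]
\]
over $v\in U$, subject to
\begin{equation}\label{con}
E\psi(x_T)=a\in\R^{j_1},\qquad Eh(y_0)=b\in\R^{j_2}.
\end{equation}
A minimizer is called optimal. We always assume:

\smallskip
\textbf{(A1)} The functions $F,G,f,g,l$ of $(\omega,t,\zeta,u)$ are jointly measurable, $\mathcal F_t$-measurable for fixed $(t,\zeta,u)$, and $C^1$ in $(\zeta,u)$. At $(\zeta,u)=0$, the processes $F,G,f,g$ belong to $M^2$ and $l$ is $dt\otimes dP$-integrable. The derivatives of $F,G,f,g$ are bounded, and those of $l$ are bounded by $C(1+|\zeta|+|u|)$. The functions $\chi,\lambda,\phi,\gamma,\psi,h$ are $C^1$, with derivatives of at most linear growth.

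\smallskip
In the notation of \eqref{state}, the monotonicity condition of \cite{PS} (see also (H3) and (H$'$3) in \cite{ZS}) reads as follows.

\smallskip
\textbf{(A2)} $k_1=k_2$, and there are $\mu>0$ and $\epsilon\in\{1,-1\}$ such that $A=(f,-g,F,G)$ satisfies, for all $\omega,t,\zeta,\zeta'$ and all $u\in K$,
\[
\epsilon\ip{A(t,\zeta,u)-A(t,\zeta',u)}{\zeta-\zeta'}\ge\mu|\zeta-\zeta'|^2.
\]

Fix $v^*\in U$ with state $\zeta^*$. For a multiplier $\nu=(\nu_0,\nu_1,\nu_2)\in\R\times\R^{j_1}\times\R^{j_2}$ and processes $m,p,n,\delta$, define the Hamiltonian
\[
H(t,\zeta,u)=\ip{F}{m_t}+\ip{G}{p_t}+\ip{f}{n_t}+\ip{g}{\delta_t}+\nu_0l,
\]
where $F,G,f,g,l$ are evaluated at $(t,\zeta,u)$. A star on a derivative means evaluation at $(t,\zeta_t^*,u_t^*)$. The adjoint equation, for $m,n\in S^2$ and $p,\delta\in M^2$, is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
dm_t&=H_x^*dt-H_z^*dB_t+p_tdW_t, & m_T&=-\nu_0\phi_x(x_T^*)-\psi_x(x_T^*)^{\top}\nu_1,\\
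dn_t&=H_y^*dt+H_q^*dW_t-\delta_tdB_t, & n_0&=\nu_0\gamma_y(y_0^*)+h_y(y_0^*)^{\top}\nu_2.
\end{aligned}
\right.
\end{equation}

Monotonicity will be used only through the following property, in which $k_1$ and $k_2$ are arbitrary.

\smallskip
\textbf{(A3)} Equation \eqref{state} has a unique solution for each $v\in U$, and the map $v\mapsto(\zeta,x_T,y_0)$ is Lipschitz on $U$ for the $L^2$ norms. Equation \eqref{adj} along $v^*$ has a solution for each $\nu$.

\begin{theorem}\label{wp}
Assume (A1) and (A2). Then (A3) holds for every $v^*\in U$, and the solution of \eqref{adj} is unique.
\end{theorem}

\begin{proof}
By \eqref{lin}, the solution in (P1) can be written as
\[
(x,z,y,q)=S(f,-g,F,G)+R(\xi,\eta),
\]
with $S$ and $R$ bounded and linear. As $k_1=k_2$, the operator $S$ maps $M^2$ into the same space. When $\xi=\eta=0$, (P2) gives
\[
0=E\ip{x}{y}\Big|_0^T=-E\int_0^T\big(\ip fx-\ip gz+\ip Fy+\ip Gq\big)dt.
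\]
Hence $\ip{Sw}{w}=0$ for all $w$.

Equation \eqref{state} says that $\zeta=SA(\zeta,u)+R(\xi,\eta)$. Lemma \ref{contr}, applied to $\epsilon S$ and $N=\epsilon A(\cdot,u)$, gives a unique solution. The state $\zeta'$ of another control $v'$ solves the same equation with $R(\xi,\eta)$ replaced by
\[
R(\xi',\eta')+S\big(A(\zeta',u')-A(\zeta',u)\big).
\]
Therefore $\|\zeta-\zeta'\|\le C\|v-v'\|$. The same bound for $x_T-x_T'$ and $y_0-y_0'$ follows from \eqref{lin}.

Finally put $\pi=(n,-\delta,m,p)$, so that $H=\ip A\pi+\nu_0l$. Equation \eqref{adj} says that $\pi=-SH_\zeta^*+R(n_0,m_T)$, that is,
\[
\pi=-S\big((A_\zeta^*)^{\top}\pi+\nu_0l_\zeta^*\big)+R(n_0,m_T).
\]
The matrix $A_\zeta^*$ is bounded, and (A2) gives $\epsilon\ip{(A_\zeta^*)^{\top}w}{w}\ge\mu|w|^2$. So Lemma \ref{contr} applies again, with $-\epsilon S$ in place of $S$.
\end{proof}

\subsection{Stochastic Maximum Principle}

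Assume (A1) and (A3), and let $v^*$ be optimal. Define $\Phi:U\to\R^{1+j_1+j_2}$ by
\[
\Phi(v)=\big(J(v)-J(v^*),\ E\psi(x_T)-a,\ Eh(y_0)-b\big).
\]
The growth bounds in (A1) and the Lipschitz bound in (A3) make $\Phi$ continuous.

\subsubsection{Increment formula}

For a multiplier $\nu$ and a solution of \eqref{adj}, set
\[
\mathcal G_\nu=\big(\nu_0\chi_x(\xi^*)-m_0,\ \nu_0\lambda_y(\eta^*)+n_T,\ H_u^*\big)\in V.
\]
Equation \eqref{adj} is linear in $(\nu,m,p,n,\delta)$. Choosing solutions for a basis of multipliers, we may therefore take $\mathcal G_\nu$ linear in $\nu$.

\begin{lemma}\label{incr}
For each $\nu$, as $v\to v^*$ in $U$,
\[
\ip{\nu}{\Phi(v)}=\ip{\mathcal G_\nu}{v-v^*}+o(\|v-v^*\|).
\]
\end{lemma}

\begin{proof}
Write $\Delta$ for the value under $v$ minus the value under $v^*$, with $m,p,n,\delta$ kept fixed. Put $X=(\xi,\eta,x_T,y_0)$ and
\[
\Gamma(X)=\nu_0\big(\chi(\xi)+\lambda(\eta)+\phi(x_T)+\gamma(y_0)\big)+\ip{\nu_1}{\psi(x_T)}+\ip{\nu_2}{h(y_0)}.
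\]
Since $v^*$ satisfies \eqref{con}, we have $\ip{\nu}{\Phi(v)}=E\Delta\Gamma+E\int_0^T\nu_0\Delta l\,dt$. By (P2),
\begin{equation}\label{dual}
E\big[\ip{m}{\Delta x}+\ip{n}{\Delta y}\big]_0^T
=E\int_0^T\big(\ip{H_\zeta^*}{\Delta\zeta}-\Delta H+\nu_0\Delta l\big)dt.
\end{equation}
Use \eqref{dual} to eliminate $\Delta l$. The boundary conditions in \eqref{adj} say that the derivatives of $\Gamma$ at $X^*$ in its last two arguments are $-m_T$ and $n_0$. Hence we obtain the exact formula
\begin{align*}
\ip{\nu}{\Phi(v)}=\ip{\mathcal G_\nu}{v-v^*}
&+E\big[\Delta\Gamma-\ip{\nabla\Gamma(X^*)}{\Delta X}\big]\\
&+E\int_0^T\big(\Delta H-\ip{H_\zeta^*}{\Delta\zeta}-\ip{H_u^*}{\Delta u}\big)dt.
\end{align*}

Each of the last two terms is the integral, over a finite measure space, of a Taylor remainder $\Theta(w^*+w)-\Theta(w^*)-\ip{\nabla\Theta(w^*)}{w}$. Here $w^*\in L^2$, and $\|w\|\le C\|v-v^*\|$ by (A3). By (A1), $|\nabla\Theta(\cdot)|\le\kappa+C|\cdot|$ with $\kappa\in L^2$; for $\Theta=H$ take $\kappa=C(1+|m|+|p|+|n|+|\delta|)$. By the Cauchy--Schwarz inequality, each term is bounded in absolute value by
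\[
\|w\|\int_0^1\|\nabla\Theta(w^*+sw)-\nabla\Theta(w^*)\|\,ds.
\]
The last integral tends to $0$ as $w\to0$ in $L^2$. Indeed, every sequence tending to $0$ in $L^2$ has a subsequence that converges a.e.\ and is dominated by an $L^2$ function, and dominated convergence applies along it.
\end{proof}

\subsubsection{Variational inequality}

\begin{lemma}\label{vi}
There is $\nu\ne0$ with $\nu_0\ge0$ such that $\ip{\mathcal G_\nu}{v-v^*}\ge0$ for all $v\in U$.
\end{lemma}

\begin{proof}
Define the linear map $D:V\to\R^{1+j_1+j_2}$ by $\ip{\nu}{Dw}=\ip{\mathcal G_\nu}{w}$. Lemma \ref{incr}, applied to the coordinate vectors, gives
\begin{equation}\label{exp}
\Phi(v)=D(v-v^*)+o(\|v-v^*\|).
\end{equation}
Let $e=(1,0,0)$ and consider the convex set
\[
\mathcal C=\{D(v-v^*)+\tau e:\ v\in U,\ \tau>0\}.
\]
If $0$ is not an interior point of $\mathcal C$, some $\nu\neq0$ satisfies $\ip{\nu}{c}\ge0$ for all $c\in\mathcal C$. Taking $v=v^*$ gives $\nu_0\ge0$, and letting $\tau\downarrow0$ gives the required inequality.

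Suppose instead that $0$ is an interior point. Then $\mathcal C$ contains a simplex $\Sigma$ with $0$ in its interior. Choose a pair $(v,\tau)$ for each vertex and interpolate. This gives an affine map $\sigma\mapsto(v_\sigma,\tau_\sigma)$ from $\Sigma$ to $U\times(0,\infty)$ with $D(v_\sigma-v^*)+\tau_\sigma e=\sigma$. For $0<\rho\le1$ put
\[
\Psi_\rho(\sigma)=\sigma-\tau_\sigma e-\rho^{-1}\Phi\big(v^*+\rho(v_\sigma-v^*)\big).
\]
This map is continuous, and by \eqref{exp} it tends to $0$ uniformly on $\Sigma$ as $\rho\downarrow0$. For small $\rho$ it therefore maps $\Sigma$ into itself, and Brouwer's theorem gives a fixed point $\sigma$. At this point
\[
\Phi\big(v^*+\rho(v_\sigma-v^*)\big)=-\rho\tau_\sigma e.
\]
So the admissible control $v^*+\rho(v_\sigma-v^*)$ satisfies \eqref{con} and costs less than $v^*$, a contradiction.
\end{proof}

\subsubsection{Maximum principle}

\begin{theorem}\label{main}
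Assume (A1), and assume (A2) or, more generally, (A3). Let $v^*=(\xi^*,\eta^*,u^*)$ be optimal. Then there exist $\nu\neq0$ with $\nu_0\ge0$ and a solution $(m,p,n,\delta)$ of \eqref{adj} such that, for every $(\xi,\eta,u)\in U$,
\begin{equation}\label{mp}
\left\{
\begin{aligned}
\ip{m_0-\nu_0\chi_x(\xi^*)}{\xi-\xi^*}&\le0&&\text{a.s.},\\
\ip{n_T+\nu_0\lambda_y(\eta^*)}{\eta-\eta^*}&\ge0&&\text{a.s.},\\
\ip{H_u(t,\zeta_t^*,u_t^*)}{u_t-u_t^*}&\ge0&&\text{a.e., a.s.}
\end{aligned}
\right.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{wp} we may assume (A3). Take $\nu$ from Lemma \ref{vi}. Let $\tilde u$ equal $u$ on the set where the third inequality fails, and $u^*$ elsewhere. This set is jointly measurable and its $t$-section lies in $\mathcal F_t$ for a.e.\ $t$, so $(\xi^*,\eta^*,\tilde u)\in U$. Lemma \ref{vi} for this control shows that the set is null. The first two inequalities follow in the same way, by changing $\xi^*$ or $\eta^*$ on the set of failure, which lies in $\mathcal F_0$ or $\mathcal F_T$ respectively.
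\end{proof}

\begin{remark}
In the notation of \cite{JWZ}, we have $h_0=h_1=\nu_0$, $h_2=\nu_2$ and $h_3=\nu_1$. The case $l=\chi=\lambda=0$ is Theorem 2.3 there, with the sign of $h_0,h_1$ corrected. The printed sign is the one for maximization, as Theorem \ref{main} applied to $-J$ shows.

If $\nu_0>0$, we can normalize $\nu_0=1$. Then \eqref{adj} and \eqref{mp} are exactly the relations of Theorem 2.4 there, with $h_0=h_1=1$. This happens when there are no constraints. It also happens when the last $j_1+j_2$ components of $D(v-v^*)$, $v\in U$, fill a neighbourhood of $0$, since $\nu_0=0$ would then force $\nu=0$ in Lemma \ref{vi}.

The third inequality, printed for every $t$, has to be read for a.e.\ $t$, because $u^*,p,\delta$ are defined only up to null sets.
\end{remark}

\section{Applications}

\subsection{Partially coupled systems}

The state equations in Sections 3.1 and 3.2 of \cite{JWZ} are only partially coupled. Such systems need no monotonicity.

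\begin{theorem}
Assume (A1), with $k_1,k_2$ arbitrary. Suppose that $f,g$ do not depend on $(x,z)$, and that the operator norms of $G_z$ and $g_q$ are at most a constant $\theta<1$. Then every optimal control satisfies the conclusion of Theorem \ref{main}.
\end{theorem}

\begin{proof}
We check (A3). By \cite[Theorem 1.1]{PP}, (P1) remains true when $f,g$ depend on $(y,q)$, provided that they are uniformly Lipschitz, belong to $M^2$ for fixed $(y,q)$, and satisfy $|\Delta g|^2\le C|\Delta y|^2+\alpha|\Delta q|^2$ with $\alpha<1$. Here any $\alpha\in(\theta^2,1)$ will do. Using this result and its time reversal, we solve first for $(y,q)$ and then for $(x,z)$. For two controls, (P2) and Young's inequality give
\[
E|\Delta y_t|^2+\frac{1-\alpha}2E\int_t^T|\Delta q|^2ds\le E|\Delta\eta|^2+CE\int_t^T\big(|\Delta y|^2+|\Delta u|^2\big)ds.
\]
Gronwall's inequality yields the Lipschitz bound for $(y,q)$ and $y_0$. The same argument applies to $(x,z)$ and $x_T$, with $(y,q,u)$ in the role of $u$.

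In \eqref{adj}, $H_x^*$ and $H_z^*$ do not involve $(n,\delta)$. Moreover $H_z^*$ is $\theta$-Lipschitz in $p$, and $H_q^*$ is $\theta$-Lipschitz in $\delta$. So we can solve first for $(m,p)$ and then for $(n,\delta)$.
\end{proof}

\subsection{Linear systems and the three corrections}

In this subsection $d_1=d_2=1$, $K=\{0\}$, $l=0$ and
\[
G=\tfrac14(z+q),\qquad g=\tfrac14(q-z).
\]
For $k_1=k_2\le2$ and linear $F,f$, the Lipschitz and smallness requirements in (H2) and (H3) of \cite{JWZ} are met. For $F,f$ linear in $(x,y)$, the printed condition (H1) asks that $\ip Fx+\ip Gz+\ip fy+\ip gq$ be positive definite. Note that
\[
\ip Gz+\ip gq=\ip Gq-\ip gz=\tfrac14(|z|^2+|q|^2).
\]

\begin{example}[The monotonicity condition]
Let $k_1=k_2=1$, $T=\pi/2$, $F=x+y$ and $f=y-x$. The printed (H1)--(H3) hold. Yet for $\xi=\eta=0$, every multiple of
\[
(x,z,y,q)=e^{-t}(-\sin t,\,0,\,\cos t,\,0)
\]
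solves \eqref{state}. So these hypotheses do not determine the state or the cost.
\end{example}

For the other two corrections, take $k_1=k_2=2$, $T=1/2$ and either of the systems
\[
\text{(I)}\quad F=y,\ f=x;\qquad\qquad\text{(II)}\quad F=x,\ f=y.
\]
System (I) satisfies (A2). System (II) satisfies the printed hypotheses and is also uniquely solvable. Indeed, multiplying the unknowns by $e^t$ removes the drifts. Then $(z,q)$ is the fixed point of a contraction, by (P1), (P2) and the identity $|G|^2+|g|^2=(|z|^2+|q|^2)/8$.

Taking expectations in \eqref{state}, and writing $s=\sinh T\in(0,1)$, we find
\begin{equation}\label{mean}
(Ex_T,Ey_0)=
\begin{cases}
(E\xi-sE\eta,\ E\eta+sE\xi)/\cosh T&\text{in (I)},\\
(e^{-T}E\xi,\ e^TE\eta)&\text{in (II)}.
\end{cases}
\end{equation}
Both maps of $(E\xi,E\eta)$ are invertible. Since $H$ is linear in $\zeta$, the computation \eqref{dual} with $v^*=0$ gives, whatever the boundary values of the adjoint process,
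\begin{equation}\label{dual2}
E\ip{n_T}{\eta}-E\ip{m_0}{\xi}=E\ip{n_0}{y_0}-E\ip{m_T}{x_T}.
\end{equation}
Below, $a=b=0$, the constraints are scalar, cost functions that are not specified are zero, and $x^{(i)}$ is the $i$th coordinate of $x$.

\begin{example}[The sign]
Let $K_1=K_2=\R\times[0,\infty)$ and
\[
\psi=x^{(1)},\quad h=y^{(1)},\quad\phi=x^{(2)},\quad\gamma=y^{(2)}.
\]
By \eqref{mean}, $J\ge0$, so $v^*=0$ is optimal. The printed principle asserts that there is a nonzero $(h_0,h_1,h_2,h_3)$ with $h_0,h_1\le0$ for which $m_T=-(h_3,h_1)$, $n_0=(h_2,h_0)$, and the left side of \eqref{dual2} is nonnegative on $U$. Thus
\[
h_3Ex_T^{(1)}+h_2Ey_0^{(1)}+h_1Ex_T^{(2)}+h_0Ey_0^{(2)}\ge0\quad\text{on }U.
\]
Varying the first coordinates of $\xi$ and $\eta$ gives $h_2=h_3=0$. The choice $\xi=\eta=(0,1)$ makes the last two expectations positive, so $h_0=h_1=0$. This is a contradiction.
\end{example}

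\begin{example}[The normalization]
Let $K_1=K_2=\R^2$, $\psi=|x|^2$, $h=|y|^2$ and $\chi(\xi)=\xi^{(1)}$. A feasible control has $x_T=y_0=0$, hence $E\xi=0$ by \eqref{mean}. So $v^*=0$ is optimal. For every choice of multipliers we have $m_T=n_0=0$, and \eqref{dual2} gives $Em_0=0$. The first inequality of \eqref{mp} requires $m_0=(\nu_0,0)$. Hence $\nu_0=0$, and the weight of $\chi$ cannot be fixed at $1$.
\end{example}

\begin{thebibliography}{99}

\bibitem{An} F. Antonelli, Backward-forward stochastic differential equations, Ann. Appl. Probab. 3 (1993), 777--793.

\bibitem{BWY} L. Bo, J. Wang and X. Yu, Extended mean-field control under constraints: the generalized Fritz-John conditions and Lagrangian method, arXiv:2408.06865.

\bibitem{DM} C. L. Dolph and G. J. Minty, On nonlinear integral equations of the Hammerstein type, in: Nonlinear Integral Equations, Univ. of Wisconsin Press, Madison, 1964, 99--154.

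\bibitem{Ha} H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12 (1974), 229--236.

\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, Probab. Theory Related Fields 103 (1995), 273--283.

\bibitem{JWZ} S. Ji, Q. Wei and X. Zhang, A maximum principle for controlled time-symmetric forward-backward doubly stochastic differential equation with initial-terminal sate constraints, Abstr. Appl. Anal. 2012, Article ID 537376; arXiv:1005.3085.

\bibitem{JS} A. Jourani and F. J. Silva, Metric regularity under G\^ateaux differentiability with applications to optimization and stochastic optimal control problems, arXiv:1810.11617.

\bibitem{Ke} M. Keyworth, A class of coupled forward-backward systems under general filtrations, arXiv:2611.27662.

\bibitem{Ku} H. J. Kushner, Necessary conditions for continuous parameter stochastic optimization problems, SIAM J. Control 10 (1972), 550--565.

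\bibitem{Ne} L. W. Neustadt, An abstract variational theory with applications to a broad class of optimization problems. I. General theory, SIAM J. Control 4 (1966), 505--527.

\bibitem{PP} E. Pardoux and S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs, Probab. Theory Related Fields 98 (1994), 209--227.

\bibitem{PS} S. Peng and Y. Shi, A type of time-symmetric forward-backward stochastic differential equations, C. R. Acad. Sci. Paris, Ser. I 336 (2003), 773--778.

\bibitem{Ro} L. I. Rozonoer, L. S. Pontryagin's maximum principle in the theory of optimal systems. I, Automat. Remote Control 20 (1959), 1288--1302.

\bibitem{Za} E. H. Zarantonello, Solving functional equations by contractive averaging, Technical Report 160, Mathematics Research Center, Madison, 1960.

\bibitem{ZS} L. Zhang and Y. Shi, General doubly stochastic maximum principle and its applications to optimal control of SPDEs, arXiv:1009.6061.

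\end{thebibliography}

\end{document}
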